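\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{On the limits of computing matrix roots via log-det optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Our starting point is Sra's note ``\emph{On the matrix square root via geometric optimization}'' (arXiv:1507.08366), which obtains $A^{1/2}$ by minimizing a sum of two S-divergences. We ask how far this construction can be pushed. We consider geodesically convex objectives built from log-determinants and traces of completely positive linear maps, with fixed coefficients, unique minimizers and any number of terms. Allow any finite sequence of such minimizations, with free matrix arithmetic in between. For $p/q$ in lowest terms, we prove that the least total number of unknown matrices that yields $A^{p/q}$ for all $A\succ0$ is exactly $\sum(\ell-1)$, summed over the prime factors $\ell$ of $q$ with multiplicity. Semidefinite programming needs only $O(\log q)$ unknowns, exponentially fewer when $q$ is prime. A single objective with data $I,A$ and no trace term needs $q-1$ unknowns to produce $A^{1/q}$, for every $q$. If it has $m$ unknowns and produces $A^{1/2}$, its fixed-point iteration has convergence factor at least $1-C\kappa(A)^{-1/(4\lceil m/2\rceil)}$, where $C$ depends on the objective. A chain of S-divergences attains this exponent after scaling $A$.
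\end{abstract}

\section{Introduction}
Sra~\cite{sra} computes the square root of a positive definite matrix $A$ from the formula
\begin{equation}\label{eq:sra}
A^{1/2}=\operatorname*{argmin}_{X\succ0}\ \delta_S^2(X,A)+\delta_S^2(X,I),\qquad
\delta_S^2(X,Y)=\log\det\tfrac{X+Y}{2}-\tfrac12\log\det(XY).
\end{equation}
The objective is geodesically convex (g-convex), and each log-determinant has an argument that is affine in $X$. The optimality condition therefore suggests a simple order-preserving iteration, first studied by Ando~\cite{ando}. Sra concludes that, for designing first-order methods, the geometric view can be much better than the Euclidean one.

Formula~\eqref{eq:sra} raises two questions. Do other roots have comparably small formulas? Would a better objective, with more terms or with auxiliary unknowns, give a faster iteration for the square root? We answer both for the class of \emph{log-det objectives} defined in Section~\ref{sec:geo}. Their coefficients are fixed, their minimizers must be unique, and the formula must hold for all $A\succ0$. We count the unknowns and place no limit on the number of terms. There are two main messages.
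\begin{list}{$\blacktriangleright$}{\leftmargin=1em}
\item \emph{Log-det formulas can be exponentially larger than semidefinite ones.} Write
\[
\sigma(q)=\sum_i(\ell_i-1)\qquad\text{if } q=\textstyle\prod_i\ell_i\text{ with each }\ell_i\text{ prime}.
\]
With repeated minimizations and free arithmetic, $A^{p/q}$ (in lowest terms) takes exactly $\sigma(q)$ unknowns in total (Theorem~\ref{thm:cost}). No finite number of one-unknown problems, such as S-divergence barycenters, produces the cube root.
\item \emph{The number of unknowns determines the best condition number exponent.} Consider a single objective with data $I,A$, no trace term and $m$ unknowns, one of which is $A^{1/q}$ at the optimum. Then $m\ge q-1$. Its iteration has convergence factor at least $1-O(\kappa^{-1/(2N)})$, where $\kappa$ is the condition number of $A$ and $N=q\lfloor (m+1)/q\rfloor$, and this exponent is attained (Theorem~\ref{thm:rate}). For the square root, \eqref{eq:sra} has the best exponent possible with one or two unknowns, namely $1/4$. Three unknowns give $1/8$.
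\end{list}
Both lower bounds come from one structural fact (Theorem~\ref{thm:levels}). As the data degenerate, the eigenvalues of the minimizer behave like powers of a small parameter, and the exponents are forced to form arithmetic progressions. Each new term of a progression uses up an unknown.

\subsection{Summary of existing results}
We know of no earlier lower bound on the size of g-convex formulations of matrix functions. The closest work is the following.
\begin{enumerate}
\item \textbf{Fixed-point iterations}: The contraction factor proved in~\cite{sra} is no smaller than $1-2/\kappa$. Oviedo, Lara and Dalmau~\cite{old} study scaled variants. Weber and Sra~\cite{ws} treat~\eqref{eq:sra}, barycenters and Brascamp--Lieb problems together by the convex-concave procedure. These papers prove upper bounds for given objectives. Jain et al.~\cite{jain} prove an $\Omega(\kappa)$ iteration lower bound for fixed-step gradient descent on $\norm{X^2-A}_F^2$.
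\item \textbf{Semidefinite formulations}: Sagnol~\cite{sagnol} and Fawzi and Saunderson~\cite[Thm.~3]{fs} describe the condition $X\preceq A^{p/q}$, for $0\le p/q\le1$, by $O(\log q)$ linear matrix inequalities in $O(\log q)$ unknown matrices. Maximizing $\tr X$ then gives $A^{p/q}$.
\item \textbf{Newton-like methods}: The polar-Newton~\cite[Alg.~6.21]{higham} and Zolotarev~\cite{gawlik} iterations converge superlinearly. Our bounds do not apply to them, and our iterations do not compete with them.
\item \textbf{Degenerate scaling problems}: For scalar unknowns and scalar terms, Theorem~\ref{thm:levels} is in essence the max-balancing of Schneider and Schneider~\cite{ss}. For the vector Dyson equation, Kr\"uger and Renfrew~\cite[Props.~3.2, 4.1]{kr} show that the exponents solve an averaging problem and that their common denominator governs the whole expansion. Theorem~\ref{thm:levels} and Lemma~\ref{lem:ram} are analogues for matrix unknowns, where eigenvectors move and no underlying graph is given. Our optimality condition is the moment map equation for quivers~\cite{king}. The asymptotics of the associated gradient flow are studied in~\cite{hkkp}.
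\end{enumerate}

\section{Geometric optimization}\label{sec:geo}
Matrices are real unless stated otherwise. Let the \emph{data} $A_1,\dots,A_s$ be positive definite of order $n$, and let the \emph{unknowns} $X_1,X_2,\dots$ be finitely many positive definite matrices of orders $m_1n,m_2n,\dots$. The \emph{size} of the problem is $m=\sum_im_i$; this is what we mean by the number of unknowns. Put $Z=\diag(A_1,\dots,A_s,X_1,X_2,\dots)$. A \emph{pencil} is a map
\[
\Phi(Z)=\sum\nolimits_k(K_k\otimes I_n)\,Z\,(K_k\otimes I_n)^T,
\]
where the finitely many matrices $K_k$ have $s+m$ columns. A \emph{log-det objective} is a function
\begin{equation}\label{eq:F}
F(X)=\sum\nolimits_jw_j\log\det\Phi_j(Z)+\tr\bigl(Z^{-1}\Psi(Z)\bigr)-\sum\nolimits_id_i\log\det X_i .
\end{equation}
Here the sums are finite, $w_j>0$, $d_i\in\mathbb R$, and $\Phi_j,\Psi$ are pencils with $\Phi_j(I)\succ0$. No coefficient may depend on $n$ or on the data. We ignore additive terms that do not involve $X$.

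Every such $F$ is g-convex; we recall why in Section~\ref{sec:setup}. The class contains positive combinations of S-divergences between data and unknowns. It also contains terms such as $\tr X$, $\tr(X^{-1}A)$ and $\log\det(C_0\otimes A+\sum_iC_i\otimes X_i)$ with $C_i\succeq0$ and $\sum_iC_i\succ0$.

We call $F$ \emph{pure} if $\Psi=0$ and all $d_i>0$. In that case let $f$ denote the first sum in~\eqref{eq:F}. The optimality condition $\nabla_if=d_iX_i^{-1}$ gives the \emph{fixed-point iteration}
\begin{equation}\label{eq:iter}
X\gets\Gc(X),\qquad \Gc_i(X)=d_i\,[\nabla_if(X)]^{-1}.
\end{equation}
For~\eqref{eq:sra} this is the iteration of Ando and Sra. When the data are $I$ and $A$, the \emph{convergence factor} $\rho(A)$ is the spectral radius of the derivative of $\Gc$ at the minimizer.

\subsection{Algorithm for matrix roots}
Fix $N\ge2$, set $X_0=I$ and $X_N=A$, and join them by a chain:
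\begin{equation}\label{eq:chain}
F_N(X_1,\dots,X_{N-1})=\sum_{i=1}^N\delta_S^2(X_{i-1},X_i).
\end{equation}
This is a pure objective of size $N-1$, and $F_2$ is the objective in~\eqref{eq:sra}. Its iteration updates all unknowns simultaneously:
\begin{equation}\label{eq:algo}
\boxed{\ X_i\gets\bigl[(X_i+X_{i-1})^{-1}+(X_i+X_{i+1})^{-1}\bigr]^{-1},\qquad 0<i<N.\ }
\end{equation}

\begin{theorem}[Convergence]\label{thm:conv}
Let $A\succ0$ and $v_i=\sin(\pi i/N)$. For a positive definite tuple $X$, let $\eta(X)$ be the least $\eta\ge0$ such that
\[
(1+\eta v_i)^{-1}A^{i/N}\preceq X_i\preceq(1+\eta v_i)A^{i/N},\qquad 0<i<N.
\]
Let $\omega$ be the minimum of $r/(1+r)^2$ over the eigenvalues $r$ of $A^{1/N}$. Then
\[
\eta(\Gc(X))\le\bigl(1-4\omega\sin^2\tfrac{\pi}{2N}\bigr)\,\eta(X).
\]
The unique minimizer of $F_N$ is $X_i=A^{i/N}$.
\end{theorem}
\begin{proof}
Put $c_i=1+\eta v_i$, so that $c_0=c_N=1$. The map~\eqref{eq:algo} preserves order, so it suffices to apply it to the two bounding tuples. These are functions of $A$, and we may treat each eigenvalue $r$ separately. Write $a:b=ab/(a+b)$ and $\mu=r/(1+r)$. We use the inequality $a:b\le\mu^2a+(1-\mu)^2b$ for $a,b>0$.

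Let $y_i$ be the updated value of $x_i$. For $x_i=c_ir^i$ and for $x_i=r^i/c_i$ we have, respectively,
\[
y_i/r^i=(c_i+c_{i-1}/r):(c_i+rc_{i+1}),\qquad
r^i/y_i=\bigl[c_i:(rc_{i-1})\bigr]+\bigl[(c_{i+1}/r):c_i\bigr].
\]
By the inequality, both expressions are at most
\[
c_i+\frac{r}{(1+r)^2}(c_{i-1}-2c_i+c_{i+1})
=1+\Bigl(1-\frac{4r}{(1+r)^2}\sin^2\frac{\pi}{2N}\Bigr)\eta v_i .
\]
This proves the contraction. Hence $(A^{i/N})_i$ is the only fixed point, that is, the only stationary point of $F_N$. By g-convexity it is the minimizer.
\end{proof}

\noindent\emph{Remark 1:} Scale $A$ so that $\lambda_{\min}\lambda_{\max}=1$. Near the minimizer, $\eta$ is comparable to the Euclidean distance from it. Since $4r/(1+r)^2\ge\min(r,1/r)$ and $\sin(\pi/2N)\ge1/N$, we obtain
\begin{equation}\label{eq:upper}
\rho(A)\le1-N^{-2}\kappa(A)^{-1/(2N)}.
\end{equation}

\begin{example}[Singular matrices]
Sra asks about faster convergence on rank-deficient input. For $N=2$ and $A=0$ the iterates satisfy $1/x_{k+1}=1/x_k+1/(1+x_k)$, so the error is asymptotic to $1/k$. Longer chains do better. Fix an even $N$, let $0\preceq A\preceq I$, and start from $X_i=I$. After $k$ steps,
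\[
\norm{X_{N/2}-A^{1/2}}=O\bigl((\log k/k)^{N/2}\bigr)\qquad\text{uniformly in }A.
\]
To see this, treat each eigenvalue $\lambda$ separately and put $\epsilon=(2N^3\log k/k)^N$, with $k$ large. If $\lambda\ge\epsilon$, the initial $\eta$ is at most $N/\epsilon$. By Theorem~\ref{thm:conv} the error is then at most $(N/\epsilon)\exp(-k\epsilon^{1/N}/N^2)\le Nk^{-N}$. If $\lambda<\epsilon$, the iterates are positive and lie below those for $\epsilon$, so the error is at most $\epsilon^{1/2}+Nk^{-N}$.
\end{example}

\begin{example}[Iterations without an objective]\label{ex:mersenne}
Let $q=2^m-1$ with $m\ge2$, and take unknowns $X_1,\dots,X_m$. Run~\eqref{eq:algo} with different neighbors: $I$ and $X_{i+1}$ for $X_i$ when $i<m$, and $X_1$ and $A$ for $X_m$. Assign the exponent $t_i=2^{i-1}/q$ to $X_i$, and $0,1$ to $I,A$. The neighbors of $X_i$ then have exponents $t_i\pm h_i$ with $h_i>0$; such configurations are the mediated sets of Reznick~\cite{reznick}. The proof of Theorem~\ref{thm:conv} applies with $r=\lambda^{h_i}$ and $v_i=t_i(1-t_i)$, whose second difference is $-2h_i^2$. Thus $X_1\to A^{1/q}$ linearly from every positive definite start.
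\end{example}

Example~\ref{ex:mersenne} computes $A^{1/127}$ with seven unknowns, while the chain uses 126. One might expect a similar saving from a well-chosen objective. We show next that there is none.

\section{Lower bounds}
It suffices to take $n=1$ and let the data degenerate. Even then the unknowns and the pencils are matrices, and they need not commute.

We use a standard consequence of the Tarski--Seidenberg and Newton--Puiseux theorems (see~\cite[Chs.~2--3]{bpr}). For small $\lambda>0$, a semialgebraic function of $\lambda$ equals a convergent Laurent series in $\lambda^{1/e}$, with finitely many negative powers, for some integer $e\ge1$. Let $\K_e$ be the field of semialgebraic germs that have such an expansion for a given $e$. We write $\ord$ for the least exponent in the series.

\subsection{The exponents of a minimizer}\label{sec:setup}
Throughout this subsection $F$ is a log-det objective of size $m$ and $n=1$. The data $a_1(\lambda),\dots,a_s(\lambda)$ are positive semialgebraic functions, and $F$ has a unique minimizer for all small $\lambda>0$. All asymptotic statements refer to $\lambda\downarrow0$.

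The function $M\mapsto\tr(M^{-1}C)+\log\det M$ has the unique minimizer $M=C$. Introduce one such variable $M_j$ for each $\Phi_j(Z)$, and put $S=\diag(Z,M_1,M_2,\dots)$. The \emph{blocks} $S_v$ of $S$ are the individual data, the $X_i$ and the $M_j$. Up to a constant, $F$ is the minimum over the $M_j$ of
\[
E(S)=\sum\nolimits_b\tr(S^{-1}B_bSB_b^T)+\sum\nolimits_v\theta_v\log\det S_v .
\]
The constant matrices $B_b$ are the coefficients of $\Psi$, and $\sqrt{w_j}$ times those of $\Phi_j$, padded with zeros. The weight $\theta_v$ is $0$ for data, $-d_i$ for $X_i$ and $w_j$ for $M_j$.

Let $\Theta=\diag(\theta_vI)$, and let $\Dc$ be the algebra of block diagonal matrices that vanish on the data blocks. For any matrix $Y$ of the same order as $S$, write
\[
\hat Y=S^{-1/2}YS^{1/2},\qquad Q(Y)=\sum\nolimits_b\norm{[\hat B_b,Y]}_F^2,
\]
where $[\cdot,\cdot]$ is the commutator. Let $H$ be symmetric and block diagonal, with eigenvalues $h_i$. In an orthonormal eigenbasis of $H$,
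\begin{equation}\label{eq:geod}
E(S^{1/2}e^{H}S^{1/2})=\sum_{b,i,j}(\hat B_b)_{ij}^2\,e^{h_j-h_i}+\tr\Theta H+\text{const},
\qquad Q(H)=\sum_{b,i,j}(\hat B_b)_{ij}^2(h_j-h_i)^2 .
\end{equation}
Thus $E$ is g-convex with Hessian $Q$. This computation is valid for every $n$, and minimizing over the $M_j$ shows that $F$ is g-convex.

From now on $S=S(\lambda)$ is the unique minimizer of $E$ with the given data blocks. By~\eqref{eq:geod} it is characterized by
\begin{equation}\label{eq:opt}
\sum\nolimits_b\tr\bigl(Y[\hat B_b,\hat B_b^T]\bigr)=\tr\Theta Y\qquad\text{for all }Y\in\Dc.
\end{equation}
Replacing $Y$ by $\hat Y$ gives the equivalent form
\begin{equation}\label{eq:opt2}
\sum\nolimits_b\tr\bigl([Y,B_b]\,SB_b^TS^{-1}\bigr)=\tr\Theta Y\qquad\text{for all }Y\in\Dc.
\end{equation}
These equations are rational in $S$, so $S(\lambda)$ is semialgebraic.

We need two properties of $Q$:
\begin{equation}\label{eq:Q}
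Q(Y^T)=Q(Y)>0\qquad\text{for all nonzero }Y\in\Dc.
\end{equation}
Expanding the squares gives $Q(Y^T)-Q(Y)=\sum_b\tr([Y,Y^T][\hat B_b,\hat B_b^T])$. By~\eqref{eq:opt} this equals $\tr\Theta[Y,Y^T]=0$. If $Q(Y)=0$, then $Y$, $Y^T$ and hence $H=YY^T$ commute with every $\hat B_b$. By~\eqref{eq:geod} and~\eqref{eq:opt}, $E$ is then constant along the geodesic in direction $H$, and uniqueness forces $Y=0$.

\begin{lemma}\label{lem:split}
After a constant orthogonal change of basis in each block, there is a diagonal matrix $T=\diag(t_i)$ with rational entries such that $G(\lambda)=\lambda^{-T/2}S(\lambda)\lambda^{-T/2}$ has a positive definite limit.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

Fix this basis. We call $t_i$ the \emph{level} of coordinate $i$. Let $L$ be the set of all levels, and let $L_0=\{\ord a_1,\dots,\ord a_s\}\subseteq L$. For a constant vector $u\ne0$, the lemma gives $\ord(u^TSu)=\min\{t_i:u_i\ne0\}$. At the minimizer $M_j=\Phi_j(Z)$, so $u^TM_ju=\sum_k(K_k^Tu)^TZ(K_k^Tu)$, and every level of $M_j$ is a level of $Z$. Hence each level outside $L_0$ occurs in some $X_i$, and
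\begin{equation}\label{eq:count}
|L\setminus L_0|\le m.
\end{equation}

\begin{theorem}[Levels]\label{thm:levels}
One can assign a number $g(t)\neq0$ to each $t\in L\setminus L_0$ so that the following hold.
\begin{enumerate}
\item[(i)] Both $t+g(t)$ and $t-g(t)$ belong to $L$.
\item[(ii)] If $u=t\pm g(t)$ is not in $L_0$, then $g(u)\le g(t)$.
\item[(iii)] There is an orthogonal projection $P(\lambda)\in\Dc$, nonzero on the block of some $X_i$, with $Q(P)=O(\lambda^{g(t)})$.
\item[(iv)] If $F$ is pure, then $g(t)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Give the matrix position $(i,j)$ the degree $t_j-t_i$. Degrees add under matrix multiplication. For a constant matrix $Y$, let $\deg Y$ be the least degree of a nonzero entry, with $\deg0=\infty$. An expression containing $B$ stands for the tuple over all $B_b$, and its degree is the least degree of a member. Since $\lambda^{-T/2}S^{1/2}$ and its inverse are bounded,
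\begin{equation}\label{eq:norm}
\norm{\hat Y}_F^2\asymp\sum\nolimits_{i,j}Y_{ij}^2\,\lambda^{t_j-t_i}\qquad\text{uniformly in }Y.
\end{equation}

Fix $t\in L\setminus L_0$, and let $J_t\in\Dc$ be the coordinate projection onto level $t$. A \emph{lift} of $J_t$ is a constant idempotent $\Pi\in\Dc$ with $\deg(\Pi-J_t)>0$. Define
\[
g=g(t)=\max\{\deg[B,\Pi]:\ \Pi\text{ is a lift of }J_t\}.
\]
The maximum is attained because there are finitely many degrees, and it is finite by~\eqref{eq:Q}. Let $\Pi$ be any optimal lift, and put
\[
\alpha=\deg\bigl(\Pi B(I-\Pi)\bigr),\qquad\beta=\deg\bigl((I-\Pi)B\Pi\bigr).
\]
These two tuples equal $-\Pi[B,\Pi]$ and $[B,\Pi]\Pi$, and the second minus the first is $[B,\Pi]$. Hence $g=\min(\alpha,\beta)$.

If $\alpha$ is finite, the degree $\alpha$ part $C$ of the first tuple satisfies $C=J_tC(I-J_t)$. It therefore has a nonzero entry whose row has level $t$ and whose column has a different level. So $\alpha\neq0$ and $t+\alpha\in L$. Likewise, if $\beta$ is finite, then $\beta\ne0$ and $t-\beta\in L$. In particular $g\ne0$, and (i) will follow once we show that $\alpha=\beta$.

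\smallskip\noindent\emph{Proof of (iii).} Let $P$ and $P'$ be the orthogonal projections that have, respectively, the same range and the same kernel as $\hat\Pi$. Put $U=\hat\Pi+\hat\Pi^T-I$. Direct multiplication gives the standard identities
\[
U^2=I+(\hat\Pi-\hat\Pi^T)^T(\hat\Pi-\hat\Pi^T)\succeq I,\qquad P=\hat\Pi U^{-1},\qquad P'=U^{-1}\hat\Pi .
\]
By~\eqref{eq:Q}, $Q(U)\le4Q(\hat\Pi)$. Also $[\hat B,P]=([\hat B,\hat\Pi]-P[\hat B,U])U^{-1}$. Thus $Q(P)\le9Q(\hat\Pi)=O(\lambda^g)$. The projection $P$ is nonzero on every block in which level $t$ occurs, which proves (iii).

\smallskip\noindent\emph{Proof of (i).} Write $P^\perp=I-P$ and take $Y=P$ in~\eqref{eq:opt}:
\begin{equation}\label{eq:flux}
\sum\nolimits_b\norm{P\hat B_bP^\perp}_F^2-\sum\nolimits_b\norm{P^\perp\hat B_bP}_F^2=\tr\Theta\Pi .
\end{equation}
Here we used that $P$ and $\Pi$ have the same rank in each block. The two sums add up to $Q(P)$, and the same statements hold for $P'$. The right side of~\eqref{eq:flux} does not depend on $\lambda$. If $g>0$ it is zero, because $Q(P)\to0$. So whether $g>0$ or $g<0$, it is $O(\lambda^{g'})$ for some $g'>g$.

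Suppose that $\beta>g$. Then $P^\perp\hat BP=P^\perp(I-\hat\Pi)\hat B\hat\Pi P$ has squared norm $O(\lambda^\beta)$. By~\eqref{eq:flux}, $Q(P)=O(\lambda^{g'})$ for some $g'>g$. We turn $P$ into a better lift. The matrix
\[
R=S^{1/2}PS^{-1/2}=\Pi\,(\Pi+S\Pi^TS^{-1}-I)^{-1}
\]
is semialgebraic. Let $R_0\in\Dc$ be the coefficient of $\lambda^0$ in its expansion. A series with a nonzero constant coefficient is bounded away from zero as $\lambda\downarrow0$. Applying~\eqref{eq:norm} to $R$ and to $[B,R]$ therefore gives
\[
\deg R_0\ge0,\qquad\deg[B,R_0]\ge g'.
\]
The relations $\Pi R=R$ and $R\Pi=\Pi$ pass to $R_0$, so $R_0^2=R_0\Pi R_0=R_0$. The degree zero part $D$ of $R_0$ commutes with $J_t$, and the same relations give $D=J_tD=DJ_t=J_t$. Thus $R_0$ is a lift, contradicting the maximality of $g$.

If $\alpha>g$, use $P'\hat BP'^\perp=P'\hat\Pi\hat B(I-\hat\Pi)P'^\perp$ and $R=S^{1/2}P'S^{-1/2}$, which satisfies $R\Pi=R$ and $\Pi R=\Pi$. The same contradiction follows. Hence $\alpha=\beta=g$ for \emph{every} optimal lift.

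\smallskip\noindent\emph{Proof of (ii).} Suppose that $u=t+g\notin L_0$ and $g(u)>g$. Let $\Pi_u$ be an optimal lift of $J_u$, and put $Y=\Pi(I-\Pi_u)$. Then $\deg(Y-J_t)>0$ and
\[
[B,Y]=[B,\Pi](I-\Pi_u)-\Pi[B,\Pi_u].
\]
This tuple has degree at least $g$. Its degree $g$ part is $C(I-J_u)$, where $C$ now denotes the degree $g$ part of $[B,\Pi]$. An entry of degree $g$ in a row of level $t$ lies in a column of level $u$. Therefore $J_tC(I-J_u)=0$.

When coordinates are ordered by level, $Y$ is triangular with diagonal $J_t$. Its spectral projection for the eigenvalue $1$ is $\phi(Y)$ for a polynomial $\phi$ with $\phi(0)=0$ and $\phi(1)=1$, and is thus a lift of $J_t$. The commutator $[B,\phi(Y)]$ is a linear combination of terms $Y^i[B,Y]Y^j$, so this lift is optimal. But the degree $g$ part of $\phi(Y)[B,\phi(Y)]$ is a combination of the terms $J_tC(I-J_u)J_t^{\,j}$, which vanish. We have found an optimal lift with $\alpha>g$, a contradiction. For $u=t-g$, the choice $Y=(I-\Pi_u)\Pi$ gives in the same way an optimal lift with $\beta>g$.

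\smallskip\noindent\emph{Proof of (iv).} If $F$ is pure, then $\sum_b\norm{\hat B_b}_F^2=\sum_jw_j\tr(M_j^{-1}\Phi_j(Z))$ is constant. By~\eqref{eq:norm}, $\deg B\ge0$. Hence $g\ge\deg[B,J_t]\ge0$, and we already know that $g\ne0$.
\end{proof}

Arithmetic performed on a minimizer can cancel leading terms and expose later ones. The next lemma shows that the later terms contain no new denominators.

\begin{lemma}\label{lem:ram}
If the data lie in $\K_e$ and $L\subset\frac1e\Z$, then all entries of $S$ lie in $\K_e$.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\subsection{The number of unknowns}
A \emph{program} is a fixed finite sequence of steps that starts from $A$ and $I$. An \emph{arithmetic step} applies real linear combinations, products, inverses, transposes, traces, determinants or block operations to earlier results. A \emph{call} returns the minimizer of a log-det objective whose data are earlier results. For every $A\succ0$, the inverses must exist, and each call must have positive definite data and a unique minimizer. The \emph{cost} is the sum of the sizes of the calls.

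\begin{theorem}[Cost]\label{thm:cost}
If a program returns $A^t$ for all $A\succ0$, then $t$ is rational. If $t=p/q$ in lowest terms, the least cost of such a program is $\sigma(q)$. Moreover, for each prime $\ell$ dividing $q$, every such program makes a call of size at least $\ell-1$.
\end{theorem}
\begin{proof}
For the upper bound, use~\eqref{eq:chain} with $N=\ell$ to extract an $\ell$th root for each prime factor $\ell$ of $q$ in turn. Then take the $p$th power.

For the lower bound, run the program with $n=1$ and $A=\lambda$. We claim that a call of size $m$ with data in $\K_e$ returns entries in $\K_{ek}$ for some $k$ with $\sigma(k)\le m$.

Let $\Gamma=\frac1e\Z$, which contains $L_0$. If $L\not\subset\Gamma$, choose $t\in L\setminus\Gamma$ for which $c=g(t)$ is least. By Theorem~\ref{thm:levels}(i)--(ii), each of $t\pm c$ is a level that either lies in $\Gamma$ or again has $g$-value $c$. Continue in both directions. Since $c\ne0$ and $L$ is finite, we obtain a progression
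\begin{equation}\label{eq:prog}
u,\ u+c,\ \dots,\ u+k_1c
\end{equation}
whose two ends lie in $\Gamma$ and whose $k_1-1\ge1$ inner terms lie in $L\setminus\Gamma$. All its terms lie in $\frac1{ek_1}\Z$. Replacing $\Gamma$ by this group removes at least $k_1-1$ elements from $L\setminus\Gamma$.

Repeat until $L\subset\frac1{ek}\Z$, where $k=k_1k_2\cdots$. By~\eqref{eq:count}, $\sum_i(k_i-1)\le m$. The function $\sigma$ is additive over products, and $\sigma(k_i)\le k_i-1$ because $(a-1)+(b-1)\le ab-1$ for $a,b\ge1$. Hence $\sigma(k)\le m$, and Lemma~\ref{lem:ram} proves the claim.

Arithmetic steps preserve each field $\K_e$. So the output $\lambda^t$ lies in $\K_e$, where $e$ is the product of the numbers $k$ belonging to the calls. Thus $t$ is rational and $q$ divides $e$, and the cost is at least $\sigma(e)\ge\sigma(q)$. A prime $\ell$ dividing $q$ divides the number $k$ of some call, whose size is then at least $\sigma(k)\ge\ell-1$.
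\end{proof}

\subsection{The rate of convergence}
\begin{theorem}[Rate]\label{thm:rate}
Let $q\ge2$, and let $F$ be a pure objective of size $m$ with data $I,A$. Suppose that for every $A\succ0$ it has a unique minimizer, in which a designated $n\times n$ diagonal block equals $A^{1/q}$. Then $m\ge q-1$. With $N=q\lfloor(m+1)/q\rfloor$, there is a constant $C$ depending only on $F$ such that
\[
\rho(A)\ge1-C\,\kappa(A)^{-1/(2N)}\qquad\text{for every }A\succ0.
\]
Conversely, for each $m\ge q-1$ the chain $F_N$ has size at most $m$, yields $A^{1/q}$ as $X_{N/q}$, and satisfies the matching bound~\eqref{eq:upper} when $\lambda_{\min}\lambda_{\max}=1$.
\end{theorem}
\begin{proof}
The converse follows from Theorem~\ref{thm:conv} and Remark~1. For the lower bounds, first take $n=1$ and $A=\lambda$. Then $L_0=\{0,1\}$ and $1/q\in L$. By Theorem~\ref{thm:levels}(i) the extreme levels lie in $L_0$, so $L\subset[0,1]$.

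Let $c$ be the least value of $g$; it is positive by Theorem~\ref{thm:levels}(iv). As in~\eqref{eq:prog}, there is a progression of levels with difference $c$ and both ends in $L_0$. It runs from $0$ to $1$ and has at most $m$ inner terms. Hence $c\ge1/(m+1)$.

Now start at $1/q$ and repeatedly move from $t$ to $t-g(t)$. We reach $0$ after $j\ge1$ steps. By Theorem~\ref{thm:levels}(ii), each step has length between $c$ and $g(1/q)$. Therefore
\[
\frac{j}{m+1}\le\frac1q\le j\,g(1/q).
\]
The first inequality gives $m\ge q-1$ and $qj\le N$. The second then gives $g(1/q)\ge1/N$.

Differentiating~\eqref{eq:iter} at the minimizer gives
\[
\Delta_i-D\Gc_i[\Delta]=d_i^{-1}X_i\,(\nabla^2F[\Delta])_i\,X_i .
\]
So $I-D\Gc$ is the self-adjoint operator that represents the Hessian of $F$ in the norm $\norm{\Delta}^2=\sum_id_i\tr\bigl((X_i^{-1}\Delta_i)^2\bigr)$. Take $P$ from Theorem~\ref{thm:levels}(iii) for $t=1/q$. Let $P_i$ be its block at $X_i$, and put $\Delta_i=X_i^{1/2}P_iX_i^{1/2}$. Then $\norm{\Delta}^2\ge\min_id_i$. Up to a constant, $E$ majorizes $F$ with equality at the minimizer. The Hessian of $F$ in direction $\Delta$ is therefore at most $Q(P)=O(\lambda^{1/N})$, and $1-\rho(\lambda)\le C\lambda^{1/N}$ for small $\lambda$.

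For $A=1/\lambda$ we have $L_0=\{-1,0\}$ and $-1/q\in L$. Walking upward from $-1/q$ gives the same estimate. Since $\rho\ge0$, we can enlarge $C$ so that
\[
1-\rho(a)\le C\min(a,1/a)^{1/N}\qquad\text{for all scalars }a>0.
\]

Finally let $n$ be arbitrary. By orthogonal invariance we may take $A$ diagonal. On tuples of the form $X_i=\sum_kX_i^{(k)}\otimes e_ke_k^T$, the iteration acts as $n$ independent copies of the case $n=1$, one for each eigenvalue of $A$. This invariant set contains a fixed point, which is the minimizer by g-convexity. Hence $\rho(A)\ge\rho(a)$ for every eigenvalue $a$. One of the two extreme eigenvalues satisfies $\min(a,1/a)\le\kappa(A)^{-1/2}$.
\end{proof}

\noindent\emph{Remark 2:} Theorem~\ref{thm:rate} holds for every $A$, so rescaling the input, as suggested in~\cite{sra}, cannot beat its exponent. Also, both lower bounds use only the leading exponent of the output. They remain true if the output merely lies between $c^{-1}A^t$ and $cA^t$, with one constant $c$ for all $A$.

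\smallskip
\noindent\emph{Remark 3:} The arguments of the objective must be linear, as they are in a semidefinite program. With nonlinear terms one unknown suffices, since $A^{1/q}$ minimizes $\tr X^{q-1}/(q-1)+\tr(X^{-1}A)$. Our bounds also do not cover approximation on a bounded spectral interval, or coefficients tuned to such an interval.

\section{Conclusions}
Within the class~\eqref{eq:F}, one unknown at a time produces exactly the dyadic rational powers, and a root of prime order $q$ takes $q-1$ unknowns. Semidefinite programs can be exponentially smaller. So can iterations of Ando's type that are not derived from an objective (Example~\ref{ex:mersenne}). For the square root, adding log-determinant terms to~\eqref{eq:sra} cannot improve the condition number exponent. Adding unknowns does improve it, and among pure objectives the chain gives the best exponent for each size.

We have not determined the least size of a \emph{single} pure objective whose minimizer contains $A^{p/q}$ for general $p$ and composite $q$. For $0<p<q$ coprime it lies between $\sigma(q)$ and $q-1$.

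\begin{thebibliography}{99}\small
\bibitem{ando} T.~Ando. Fixed points of certain maps on positive semidefinite operators. In \emph{Functional Analysis and Approximation}, pages 29--38. Birkh\"auser, 1981.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem{fs} H.~Fawzi and J.~Saunderson. Lieb's concavity theorem, matrix geometric means, and semidefinite optimization. arXiv:1512.03401.
\bibitem{gawlik} E.~S. Gawlik. Zolotarev iterations for the matrix square root. arXiv:1804.11000.
\bibitem{hkkp} F.~Haiden, L.~Katzarkov, M.~Kontsevich, and P.~Pandit. Semistability, modular lattices, and iterated logarithms. arXiv:1706.01073.
\bibitem{hrs} J.~W. Helton, R.~Rashidi Far, and R.~Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.}, 2007.
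\bibitem{higham} N.~J. Higham. \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.
\bibitem{jain} P.~Jain, C.~Jin, S.~M. Kakade, and P.~Netrapalli. Global convergence of non-convex gradient descent for computing matrix squareroot. arXiv:1507.05854, 2017 version.
\bibitem{king} A.~D. King. Moduli of representations of finite-dimensional algebras. \emph{Quart. J. Math.}, 45, 1994.
\bibitem{kr} T.~Kr\"uger and D.~Renfrew. Singularity degree of structured random matrices. arXiv:2108.08811.
\bibitem{old} H.~F. Oviedo, H.~J. Lara, and O.~S. Dalmau. Scaled fixed point algorithm for computing the matrix square root. arXiv:2002.08471.
\bibitem{reznick} B.~Reznick. Forms derived from the arithmetic-geometric inequality. \emph{Math. Ann.}, 283, 1989.
\bibitem{sagnol} G.~Sagnol. On the semidefinite representation of real functions applied to symmetric matrices. \emph{Linear Algebra Appl.}, 439, 2013.
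\bibitem{ss} H.~Schneider and M.~H. Schneider. Max-balancing weighted directed graphs and matrix scaling. \emph{Math. Oper. Res.}, 16, 1991.
\bibitem{sra} S.~Sra. On the matrix square root via geometric optimization. arXiv:1507.08366.
\bibitem{ws} M.~Weber and S.~Sra. On a class of geodesically convex optimization problems solved via Euclidean MM methods. arXiv:2206.11426.
\end{thebibliography}

\appendix
\section{Technical details}
\begin{proof}[Proof of Lemma~\ref{lem:split}]
We first bound the derivative $S'=dS/d\lambda$ from below. Put $H=S^{-1/2}(\lambda S')S^{-1/2}$. Its data entries $\lambda a_v'/a_v$ tend to $\ord a_v$, so they are at least $-c$ for some constant $c$.

Differentiate the optimality condition with respect to $\lambda$, in the coordinates of~\eqref{eq:geod}. This shows that $H$ is $Q$-orthogonal to the symmetric elements of $\Dc$. By~\eqref{eq:Q}, $H$ is the unique minimizer of $Q$ among symmetric block diagonal matrices with the same data entries. Apply the function $h\mapsto\max(h,-c)$ to $H$. The result is block diagonal, has the same data entries, and by~\eqref{eq:geod} has no larger value of $Q$. So it equals $H$, which means that
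\begin{equation}\label{eq:mono}
\lambda S'+cS\succeq0.
\end{equation}

For a constant vector $u$, put $\nu(u)=\ord(u^TSu)$, with $\nu(0)=\infty$. By the triangle inequality, the sets $\{u:\nu(u)\ge t\}$ are nested subspaces. Each is the direct sum of its intersections with the blocks. Choose an orthonormal basis $e_i$, compatible with the blocks, such that each of these subspaces is spanned by basis vectors. Put $t_i=\nu(e_i)$. Every eigenvector $u$ of $T$ with eigenvalue $t$ then has $\nu(u)=t$.

The matrix $G(\lambda)$ is positive definite with bounded diagonal, so its series contains no negative powers. Hence $G(\lambda)\to G_0\succeq0$ and $\lambda G'(\lambda)\to0$. Multiply~\eqref{eq:mono} on both sides by $\lambda^{-T/2}$ and pass to the limit:
\[
V:=\tfrac12(TG_0+G_0T)+cG_0\succeq0 .
\]
If $G_0u=0$, then $u^TVu=0$, so $0=Vu=\frac12G_0Tu$. The kernel of $G_0$ is thus invariant under $T$. If it were nonzero, it would contain an eigenvector $u$ of $T$, with eigenvalue $t$, say. But $u^TG_0u=\lim\lambda^{-t}u^TSu>0$ because $\nu(u)=t$. Therefore $G_0\succ0$.
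\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ram}]
We continue $S$ analytically around $\lambda=0$ and use uniqueness among solutions with positive definite real part. A uniqueness principle of this kind is known for the matrix Dyson equation~\cite{hrs}; we prove the version we need.

Choose a multiple $h$ of $2e$ such that the entries of $S$ lie in $\K_h$. View $S$ and $G$ as functions of $z=\lambda^{1/h}$. Near $z=0$, $S$ is meromorphic and $G$ is holomorphic with $G(0)=G_0\succ0$. Put $\zeta=\exp(2\pi\mathrm{i}e/h)$ and $\tilde S(z)=S(\zeta z)$. It suffices to show that $\tilde S=S$, for then $S$ is a series in $z^{h/e}=\lambda^{1/e}$.

The substitution $z\mapsto\zeta z$ fixes the data, and $\tilde S$ satisfies~\eqref{eq:opt2} by the identity theorem. The substitution multiplies $\lambda^{t_i/2}$ by $\exp(\pi\mathrm{i}et_i)=\pm1$. So for a diagonal sign matrix $D$,
\[
\tilde S(z)=\lambda^{T/2}\,D\,G(\zeta z)\,D\,\lambda^{T/2},\qquad DG(\zeta z)D\to DG_0D\succ0 .
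\]
Fix a small $z>0$. The matrix $W=S^{-1/2}\tilde SS^{-1/2}$ is complex symmetric, has positive definite real part, and satisfies $W-I\in\Dc+\mathrm{i}\Dc$.

Subtract~\eqref{eq:opt2} for $S$ from~\eqref{eq:opt2} for $\tilde S$, and conjugate by $S^{1/2}$ inside the trace. With $C_b=[W,\hat B_b^T]$, this gives
\[
\sum\nolimits_b\tr\bigl([Y,\hat B_b]\,C_bW^{-1}\bigr)=0\qquad\text{for all }Y\in\Dc+\mathrm{i}\Dc.
\]
Take $Y=\overline W-I$. Then $[Y,\hat B_b]=-C_b^*$, so $\sum_b\tr(C_b^*C_bW^{-1})=0$. The Hermitian part of $W^{-1}$ is $W^{-1}(\operatorname{Re}W)W^{-*}\succ0$, so every $C_b$ vanishes. The real symmetric matrices $\operatorname{Re}W-I$ and $\operatorname{Im}W$ therefore commute with every $\hat B_b$. Both lie in $\Dc$, so both vanish by~\eqref{eq:Q}. Hence $W=I$ and $\tilde S=S$.
\end{proof}

\end{document}
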